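# A Short Proof of the Accuracy Guarantee for Mitigation Contribution Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several influencers spread the truth against a misinformation campaign, each can be rewarded by their expected contribution to the observed result. Wang, Miao, Wu, Wang and Zhang proposed the algorithm VG-App to estimate these contributions within a factor $1\pm\epsilon$, each with probability at least $1-\delta$. Their analysis characterizes the valid cascades, compares pairs of cascades by a case analysis, and imports a stopping rule theorem. We give a self-contained proof from two short calculations. A product formula shows that the sampler is exact, and one application of Markov's inequality at the stopping time bounds the error in both directions. The proof keeps the original threshold, covers all $\epsilon,\delta\in(0,1)$ and node-specific tie-breaking, and applies to every instance on which VG-App can halt. On some instances with zero probabilities the algorithm never halts. We identify these instances exactly and give a repair under which the guarantee holds for them too.

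**CCS Concepts:** • Theory of computation → Social networks.

**Additional Key Words and Phrases:** Misinformation Mitigation; Stopping Rule; Exact Sampling

## 1 Introduction

A social platform can answer a rumor by paying influencers to circulate a correction. Afterwards it sees who shared each message and when, but not who passed it to whom. The *mitigation contribution allocation* (MCA) problem of Wang et al. [13] asks for each influencer's expected share of the credit, given this partial record. Their algorithm VG-App samples cascades that agree with the record until every influencer's accumulated credit reaches a threshold. Their main theorem [13, Theorem 4.1] states that each resulting estimate has relative error at most $\epsilon$ with probability at least $1-\delta$. This paper gives a simpler proof of that theorem.

**Challenges.** A complete proof has two tasks.

- *Challenge I: The law of the samples.* The sampled cascades must follow the conditional law of the diffusion. In [13], this is shown by introducing possible worlds, characterizing those that give valid cascades, and comparing probability ratios of two cascades case by case.
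- *Challenge II: The random sample size.* The number of samples depends on their values. In [13], this is left to the stopping rule theorem of Zhu et al. [15]. The usual proofs of such theorems bound two tails at two deterministic sample sizes, and then control the effect of rounding those sizes to integers [2, 3, 10].

**Our solution.** For the first task, we write down the probability of a cascade directly from the diffusion rules. It is a product of local weights, and the sampler draws each local choice in proportion to its weight. Validity needs no separate argument, since an invalid cascade has weight zero. For the second task, we work at the stopping time itself. A geometric series bounds one exponential moment there, and Markov's inequality turns it into a linear inequality that gives both sides of the guarantee. Apart from Markov's inequality, we use only monotone convergence and the law of large numbers. Both devices have classical origins, which Section 5 credits.

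**Contributions.**

- We prove that the sampler is exact by one identity (Lemma 3.1).
- We prove the required stopping rule without rounding sample sizes or citing a concentration inequality (Lemma 4.1), and deduce the guarantee wherever VG-App can halt (Theorem 4.2).
- We show that the halting qualification, which [13] leaves unstated, is necessary, and we remove it by a small repair (Example 4.3 and Corollary 4.4).

**Roadmap.** Section 2 fixes the model. Section 3 treats the sampler and Section 4 proves the guarantee. Section 5 discusses earlier work, and Section 6 concludes.

## 2 Preliminaries

This section restates the setting of [13] in the form that the proof uses.

### 2.1 Diffusion and Observation

**Diffusion model.** Let $G=(V,E)$ be a finite directed graph with edge probabilities $p_e\in[0,1]$. In the *competitive independent cascade* (CIC) model [1, 13], disjoint seed sets $S_M$ and $S_T$ adopt the misinformation $M$ and the truth $T$ at time $0$. A node activated at time $j-1$ makes one attempt at time $j$ along each edge $e$ to an inactive node, and succeeds with probability $p_e$. A node that receives one campaign adopts it. A node $v$ that receives both adopts $M$ with probability $p^v_M$ and $T$ with probability $p^v_T=1-p^v_M$. Adoption is permanent, and all random choices are independent.

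**Observation.** An observation $\mathcal T$ records the activation time $t(v)$ and the campaign of every active node. We put $t(v)=\infty$ for the other nodes. As in [13], $\mathcal T$ is an outcome of the diffusion, so $\Pr[\mathcal T]>0$ throughout. Let $A$ be the set of active non-seed nodes, and let

$$E[\mathcal T]=\{\langle u,v\rangle\in E : v\in A,\ t(u)=t(v)-1\}.$$

Given $\mathcal T$, only these edges can have carried successful attempts. We identify a *cascade* with its set $\omega\subseteq E[\mathcal T]$ of successful edges.

### 2.2 Problem Definition

For $H\subseteq E[\mathcal T]$, let $R_H$ be the set of nodes of $A$ reachable from $S_M$ along edges of $H$. Let $M_H(v)$ be the set of seeds in $S_T$ that have a path in $H$ to $v$ on which every node before $v$ is $T$-active.

Splitting a path at its last edge shows that one sweep in order of time computes both. A node $v\in A$ lies in $R_H$ exactly when it has an in-neighbor under $H$ in $S_M\cup R_H$. Likewise, $M_H(v)$ is the union of $M_H(u)$ over its $T$-active in-neighbors $u$ under $H$, starting from $M_H(s)=\{s\}$ for $s\in S_T$.

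Fix rewards $0\le\Lambda<\Delta$. Put $\kappa_v=\Delta$ if $v$ is $T$-active and $\kappa_v=\Lambda$ if $v$ is $M$-active. The *mitigation contribution* of $s\in S_T$ and its *undivided credit* are

$$\sigma_\omega(s)=\sum_{v\in R_\omega:\ s\in M_\omega(v)}\frac{\kappa_v}{|M_\omega(v)|},\qquad B_H(s)=\sum_{v\in R_H:\ s\in M_H(v)}\kappa_v. \tag{1}$$

The first formula agrees with [13, Definition 2.3], because an $M$-active node with $M_\omega(v)\neq\emptyset$ received both campaigns and so earns the tie-breaking reward $\Lambda$.

**Problem statement.** MCA asks for $\mu_s=\mathbb E[\sigma_\omega(s)\mid\mathcal T]$ for each $s\in S_T$.

## 3 Exact Cascade Sampling

Section 3.1 describes the sampler of [13], and Section 3.2 determines its law.

### 3.1 The VG-Sampling Algorithm

The two edge selection routines of [13] are the same routine with different coefficients. For each $v\in A$, split the edges of $E[\mathcal T]$ entering $v$ into two *blocks*. The block $E_v^+$ holds the edges whose source has the same campaign as $v$, and $E_v^-$ holds the rest. Let $q_v\in\{p_M^v,p_T^v\}$ be the probability that a tie at $v$ goes to its observed campaign. Give each block $F$ the coefficients

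$$(a_F,c_F)=(0,1)\ \text{ for }F=E_v^+,\qquad (a_F,c_F)=(1,q_v)\ \text{ for }F=E_v^-.$$

For $I\subseteq F$, define

$$w_F(I)=\prod_{e\in I}p_e\prod_{e\in F\setminus I}(1-p_e)\times\begin{cases}a_F&\text{if }I=\emptyset,\\ c_F&\text{if }I\ne\emptyset,\end{cases}\qquad Z_F=\sum_{I\subseteq F}w_F(I).$$

VG-Sampling treats each block $F=\{e_1,\dots,e_l\}$ independently, as follows.

1. It selects no edge with probability $w_F(\emptyset)/Z_F$, and selects $e_i$ as the first edge with probability $c_F\,p_{e_i}\prod_{j<i}(1-p_{e_j})/Z_F$.
2. If $e_i$ was selected first, it adds each $e_j$ with $j>i$ independently with probability $p_{e_j}$.

For $E_v^+$ and $E_v^-$, these are Algorithms 2 and 3 of [13], where $Z_F$ is called $\beta_v$ and $\gamma_v$ respectively. The selected edges form $\omega$, and the sweep of Section 2.2 computes all the values $\sigma_\omega(s)$.

### 3.2 Theoretical Analysis

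The observation determines which attempts were made, so the probability of their outcomes factors over the blocks.

**Lemma 3.1.** *Every $Z_F$ is positive, and for every $\omega\subseteq E[\mathcal T]$,*

$$\Pr[\omega\mid\mathcal T]=\prod_F\frac{w_F(\omega\cap F)}{Z_F}=\Pr[\text{VG-Sampling selects }\omega]. \tag{2}$$

*Proof.* Suppose the diffusion agrees with $(\mathcal T,\omega)$ before time $j$. It still agrees at time $j$ exactly when

- every attempt at time $j$ on a node with $t(v)>j$ fails, and
- at each node with $t(v)=j$, the successful attempts are those in $\omega$, and $v$ adopts its observed campaign.

Given these successes, the adoption has probability $0$ if $\omega\cap E_v^+$ is empty. Otherwise it has probability $1$ or $q_v$, according as $\omega\cap E_v^-$ is empty or not. The second requirement at $v$ therefore has probability $w_{E_v^+}(\omega\cap E_v^+)\,w_{E_v^-}(\omega\cap E_v^-)$. Multiplying over nodes and times gives

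$$\Pr[\mathcal T,\omega]=K\prod_F w_F(\omega\cap F),\qquad K=\prod_{e=\langle u,v\rangle\in E:\ t(u)+1<t(v)}(1-p_e).$$

Summing over $\omega$ yields $K\prod_FZ_F=\Pr[\mathcal T]>0$. Thus every $Z_F$ is positive, and division gives the first equality.

For the second, Step 1 selects $\emptyset$ with probability $w_F(\emptyset)/Z_F$. For a nonempty $I\subseteq F$ with first edge $e_i$, Step 1 supplies $c_F/Z_F$ and the factors of $w_F(I)$ for $e_1,\dots,e_i$. Step 2 supplies the factors for the later edges. So $I$ is selected with probability $w_F(I)/Z_F$, independently across blocks. □

## 4 Approximation with a Self-Contained Guarantee

Section 4.1 describes the estimator of [13], and Section 4.2 proves its accuracy.

### 4.1 The VG-App Algorithm

For $\epsilon,\delta\in(0,1)$, define the threshold

$$\eta(b)=\frac{2b}{\epsilon^2}(1+\epsilon)\Big(1+\frac\epsilon3\Big)\ln\frac2\delta ,$$

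which is $\mathbb T(0,b,\epsilon,\delta)$ in [13]. VG-App runs as follows.

1. For each $s\in S_T$, compute $b_s=B_{E[\mathcal T]}(s)$.
2. Draw independent cascades $\omega_1,\omega_2,\dots$ by VG-Sampling. Let $\theta_s$ be the least $k\ge 0$ with $\sum_{i\le k}\sigma_{\omega_i}(s)\ge\eta(b_s)$.
3. Once every $\theta_s$ has been reached, return $\hat\sigma(s)=\eta(b_s)/\theta_s$ for each $s$.

We settle two details of the printed pseudocode. When $b_s=0$, it leaves the output undefined, and we take $\hat\sigma(s)=0$. In computing $b_s$, we count the truth seeds among the $T$-active in-neighbors, as the prose of [13] does. Line 9 of its Algorithm 5 omits them, which would make every $b_s$ zero.

Adding edges to $H$ can only enlarge $R_H$ and $M_H(v)$. Hence $B_H(s)$ is nondecreasing in $H$, and (1) gives

$$0\le\sigma_\omega(s)\le B_\omega(s)\le b_s. \tag{3}$$

### 4.2 Theoretical Analysis

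**Stopping rule.** When sampling stops, the sum equals the threshold up to one sample. It is therefore enough to compare that sum with the number of samples times the mean.

**Lemma 4.1.** *Let $X_1,X_2,\dots$ be i.i.d. in $[0,b]$ with mean $\mu>0$, and let $\epsilon,\delta\in(0,1)$. Put $\Sigma_k=X_1+\dots+X_k$, $\eta=\eta(b)$ and $\theta=\min\{k:\Sigma_k\ge\eta\}$. Then $\theta$ is almost surely finite, and*

$$\Pr\big[(1-\epsilon)\mu\le\eta/\theta\le(1+\epsilon)\mu\big]\ge1-\delta.$$

*Proof.* Finiteness follows from the law of large numbers. Rescale so that $b=1$, and put

$$\lambda=\frac{\epsilon}{1+\epsilon/3},\qquad h=\frac{\eta}{1+\epsilon}=\frac{2}{\lambda\epsilon}\ln\frac2\delta,\qquad m=\theta\mu .$$

The event in the lemma says that $h\le m$ and $(1-\epsilon)m\le\eta$.

Since $j!\ge2\cdot3^{j-2}$ for $j\ge2$, we have $\sum_{j\ge2}\lambda^j/j!\le\frac{\lambda^2}{2(1-\lambda/3)}=\lambda\epsilon/2$. As $0\le X_i^j\le X_i$, for either sign

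$$\mathbb E\,e^{\pm\lambda X_i}\le1\pm\lambda\mu+\lambda\epsilon\mu/2\le e^{\pm\lambda\mu+\lambda\epsilon\mu/2}.$$

So $W_k=\exp\big(\pm\lambda(\Sigma_k-k\mu)-\lambda\epsilon k\mu/2\big)$ is a product of $k$ independent positive factors, each of mean at most $1$. The $k$th factor is independent of $W_{k-1}\mathbf 1_{\{\theta\ge k\}}$, which depends only on earlier samples. Hence

$$\mathbb E[W_\theta\mathbf 1_{\{\theta\le n\}}]\le\mathbb E\,W_{\min(\theta,n)}=1+\sum_{k=1}^n\mathbb E\big[(W_k-W_{k-1})\mathbf 1_{\{\theta\ge k\}}\big]\le1.$$

Letting $n\to\infty$ and adding the two signs gives $\mathbb E\exp\big(\lambda|\Sigma_\theta-m|-\lambda\epsilon m/2\big)\le2$. By Markov's inequality, with probability at least $1-\delta$ this exponent is at most $\ln(2/\delta)=\lambda\epsilon h/2$. Equivalently,

$$|\Sigma_\theta-m|\le\frac\epsilon2\,(m+h). \tag{4}$$

Assume (4). Since $\epsilon^2h\ge2\ln2>1$, the definition of $\theta$ gives

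$$(1+\epsilon)h=\eta\le\Sigma_\theta\le\eta+1\le(1+\epsilon+\epsilon^2)h.$$

With (4), the lower bound gives $(1+\frac\epsilon2)h\le(1+\frac\epsilon2)m$, so $h\le m$. The upper bound gives $(1-\frac\epsilon2)m\le(1+\frac{3\epsilon}2+\epsilon^2)h$. Multiply this by $1-\epsilon$ and use

$$(1-\epsilon)\big(1+\tfrac{3\epsilon}2+\epsilon^2\big)=\big(1-\tfrac\epsilon2\big)(1+\epsilon)-\epsilon^3$$

to obtain $(1-\epsilon)m\le(1+\epsilon)h=\eta$. □

**Approximation guarantee.** Call a seed *stalled* if $\mu_s=0<b_s$. Its samples are almost surely zero while its threshold is positive, so VG-App almost surely never halts on an instance with a stalled seed. The theorem covers every other instance.

**Theorem 4.2** (the guarantee of [13, Theorem 4.1]). *Let $\epsilon,\delta\in(0,1)$, and suppose no seed is stalled. Then VG-App halts almost surely, and for each $s\in S_T$,*

$$\Pr\big[(1-\epsilon)\mu_s\le\hat\sigma(s)\le(1+\epsilon)\mu_s\big]\ge1-\delta.$$

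*Proof.* Fix $s$. By Lemma 3.1 and (3), the values $\sigma_{\omega_i}(s)$ are i.i.d. in $[0,b_s]$ with mean $\mu_s$. If $b_s=0$, then $\theta_s=0$ and $\hat\sigma(s)=0=\mu_s$. Otherwise $\mu_s>0$, and Lemma 4.1 gives both the inequality and the almost sure finiteness of $\theta_s$. The algorithm halts after $\max_s\theta_s$ samples. □

**Degenerate instances.** The proof of the guarantee is now complete. The next example shows that its hypothesis cannot be dropped for the unmodified algorithm.

*Example 4.3.* Let $S_M=\{s_0\}$ and $S_T=\{s_1\}$. Take two edges $\langle s_0,v\rangle$ and $\langle s_1,v\rangle$, each of probability $1/2$, and let $p_M^v=1$. If $v$ is observed to be $T$-active, the attempt from $s_0$ must have failed. Then $R_\omega=\emptyset$ and $\mu_{s_1}=0$, whereas $b_{s_1}=\Delta>0$.

The cause is that $b_s$ counts edges that cannot have succeeded. Let $H^*$ be obtained from $E[\mathcal T]$ by deleting every edge with $p_e=0$ and every block $E_v^-$ with $q_v=0$.

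**Corollary 4.4.** *If VG-App uses $b_s=B_{H^*}(s)$, the conclusion of Theorem 4.2 holds on every instance. In particular, it holds for the unmodified algorithm whenever all edge and tie-breaking probabilities are positive.*

*Proof.* By (2), every cascade of positive conditional probability lies in $H^*$, so (3) holds almost surely with the new bounds. Adding an edge $e\in H^*\cap F$ to such a cascade keeps its probability positive, because $p_e>0$ and $c_F>0$. Hence $H^*$ itself has positive conditional probability. If $b_s>0$, then $\sigma_{H^*}(s)>0$ by (1), and so $\mu_s>0$. No seed is stalled, and the proof of Theorem 4.2 applies. When all the probabilities are positive, $H^*=E[\mathcal T]$. □

**Remark.** VG-App ignores the samples drawn for $s$ after time $\theta_s$, but it could keep them. In the setting of Theorem 4.2, let $\mu_s>0$ and $\Theta=\max_{s'}\theta_{s'}$. The event $\{\Theta\ge k\}$ depends only on the first $k-1$ cascades, so the derivation of (4) applies with $\Theta$ in place of $\theta$. Since $\Sigma_\Theta\ge\eta$, we again get $h\le m$, and then $|\Sigma_\Theta-m|\le\epsilon m$. The plain average over all $\Theta$ cascades therefore has the same guarantee.

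## 5 Related Work

*Contribution analysis* for an observed campaign was studied by Zhu et al. [14] in the single-campaign setting. Wang et al. [13] treat two competing campaigns under the model of Budak et al. [1]. The MCA problem, both algorithms, the bound (3) and the guarantee are due to [13]. Shen et al. [11] study attribution before a campaign runs, where there is no observation to condition on.

*Cascade likelihoods* are known to factor over nodes once the activation times are given; see Gomez-Rodriguez et al. [5] and Netrapalli and Sanghavi [9]. Lemma 3.1 applies this idea with a tie-breaking factor, and it replaces Lemmas 3.4–3.6 of [13]. Sampling a nonempty set by first drawing its earliest element already appears in Nguyen et al. [10].

*Stopping rules* of the present kind were analyzed by Dagum et al. [3]. Chen [2] and Nguyen et al. [10] report a gap in that analysis. Nguyen et al. use a martingale Bernstein inequality at fixed sample sizes, together with a reduced $\epsilon$ in the threshold. Chen obtains a slightly smaller threshold than the one used here, through Hoeffding's entropy bound and a series of calculus lemmas. Huber [7] simplifies the analysis by changing the estimator, so his result does not apply to VG-App. The statement of Lemma 4.1 is thus known: it follows from [2, Corollary 1], and it is the case of the theorem of Zhu et al. [15] that [13] invokes. Our comparison of proofs rests on [2, 7, 10] and the published text of [13]. We have not examined the proof in [15] or the online appendix of [13].

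*Stopped exponential moments* go back to Wald [12], and the geometric series bound is the one behind Bernstein's inequality. The process $W_k$ is a standard supermartingale in the style of Freedman [4], and (4) is an instance of the line-crossing inequalities organized by Howard et al. [6]. Mnih et al. [8] use bounds valid at all times to analyze a different relative-error rule. Our observation is that the line of slope $\epsilon/2$ matches the threshold of VG-App exactly, so that the one inequality (4) gives both error bounds and absorbs the overshoot.

## 6 Conclusion and Future Work

The accuracy of VG-App, on every instance where it can halt, follows from a product formula and one exponential moment at the stopping time. Computing the bounds $b_s$ after deleting impossible edges extends the guarantee to all instances. The analysis in Section 4.2 needs only independent exact samples and a bounded score with positive mean. A natural next step is therefore to look for an analogue of (2) in diffusion models with delays.
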